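# On embedding one-sided subshifts in the full shift using history-based codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** History-based features can describe the state of a system with far fewer symbols than memoryless ones, provided that the receiver knows the initial state. When both ends may use only a finite window of the past, the number of symbols needed is the subject of the one-sided embedding problem of symbolic dynamics. We solve this problem when the target is a full shift. An arbitrary one-sided subshift of entropy less than $\log N$ embeds in the full $N$-shift if and only if its periodic points fit and any two of its preimage trees can be coded compatibly. In that case, every embedding of a subsystem extends. We also give an exact, decidable criterion for Markov decision processes, where the receiver sees the actions as well.

## 1 Introduction

Krieger's theorem [10] says that a two-sided subshift embeds in a mixing shift of finite type of larger entropy whenever its periodic points fit. The codes that it produces look into the future. A one-sided embedding may not do so: it must describe each symbol on arrival, and the description must be decodable at once. Finding necessary and sufficient conditions for such an embedding is one of the open problems in Boyle's survey [3, §20].

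The same constraint governs feature abstraction in reinforcement learning. Patil, Mahajan and Precup [15] observe that a binary feature can describe a four-state Markov decision process (MDP) exactly, if it is read from a codebook selected by a recursively updated memory. Their construction needs a known initial state. A one-sided embedding is precisely such a construction in which both the encoder and the receiver forget their initial conditions in bounded time.

In this paper we use recursively updated codebooks to solve the one-sided embedding problem for full-shift targets. The source is an arbitrary subshift, with no assumption of finite type, irreducibility or spare branching. We first let past features select the codebook, which makes the receiver forget its initial condition. We then use an unused codebook entry to announce resets, which makes the encoder forget as well. These two steps are repeated once for each edge of the source graph. Targets that are general shifts of finite type are not covered.

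Section 2 introduces the problem through two examples. Section 3 states the results, and Section 4 gives a decision procedure and outlines the code. Related work is discussed in Section 5 and open questions in Section 6. The appendices contain the proofs of the theorems.

## 2 Background and Motivation

A *history* is a left-infinite sequence $x=(\dots,x_{-1},x_0)$ over a finite alphabet, and the shift $\sigma$ deletes its last symbol. A *one-sided subshift* is a closed set $X$ of histories with $\sigma X\subseteq X$. This mirrors the usual convention, so that the preimages of a history are its continuations. The entropy $h(X)$ is the exponential growth rate of the number of words of $X$.

Fix a feature alphabet $Z$ of size $N\ge2$. A *code* is a map $\psi:X\to Z$ that depends on finitely many of the latest symbols. It produces the features $z_t=\psi(x_{\le t})$, and it is *lossless* if $x\mapsto(z_t)_{t\le0}$ is injective. Lossless codes correspond exactly to *embeddings*, that is, to continuous shift-commuting injections of $X$ into the full $N$-shift. By compactness, finitely many of the latest features of a lossless code determine $x_0$.

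We represent an MDP by a finite directed multigraph $G=(V,E)$ whose edges are the possible transitions. Each edge $e$ carries an action $a(e)\in A$. We assume that every vertex has an incoming edge, and *trimming* a graph means repeatedly deleting the vertices that have none. The histories of $G$ are its left-infinite paths. The receiver sees the *observations* $y_t=(a(x_t),z_t)$, and a code is lossless if these determine the history. With a single action, this is the embedding problem for shifts of finite type. A *codebook* at a vertex assigns features to its outgoing edges, injectively among edges with the same action.

Consider a walk on a cycle of four vertices which either stays or advances. From a known initial state, one bit per step describes the walk. A lossless code, however, needs four symbols, because the four constant histories must receive distinct constant feature sequences. Periodic points are thus an obstruction, as in Krieger's theorem.

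Now let the walk always advance, along one of two parallel edges, and take $N=3$. The entropy is $\log2$, and every history has two continuations. The periodic points fit, since there are at most $4\cdot2^j$ of least period $j$, and only when $4\mid j$. The full shift has $72$ for $j=4$ and at least $3^j-2\cdot3^{j/2}$ in general. Yet no code is lossless. Any two 2-element subsets of $Z$ intersect, so histories ending at different vertices can be continued for ever with equal features, and they never meet.

The second obstruction involves only two histories at a time. We show next that there are no others.

## 3 A characterisation of lossless history-based features

**Definition 1.** Condition **(P)** holds if there is a shift-commuting injection from the periodic histories to the periodic observation sequences that preserves actions.

This is a counting condition. Sort periodic orbits by their least period and by the orbit of their action sequence. Then (P) says that no class has more orbits of histories than of observation sequences. For a subshift there are no actions, and (P) is Krieger's condition.

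### 3.1 Markov decision processes

**Definition 2.** Let $\mathcal R_0=\{(u,u):u\in V\}$. Let $(u,v)\in\mathcal R_{i+1}$ if $u=v$, or if there are codebooks at $u$ and $v$ such that any two edges from $u$ and $v$ with the same observation end at a pair in $\mathcal R_i$. Condition **(C)** holds if every vertex has a codebook and $\mathcal R_n=V\times V$ for some $n$.

The relations $\mathcal R_i$ increase with $i$. The *rank* of a pair is the least $i$ for which it lies in $\mathcal R_i$.

**Theorem 1.** *An MDP has a lossless code with $N$ symbols if and only if it satisfies (P) and (C).*

Proof in Appendix A.

### 3.2 Arbitrary subshifts

Let $T_n(x)$ be the tree of words $w$ with $|w|\le n$ and $xw\in X$. A *tree code* is an injective map from $T_n(x)$ to words over $Z$ that preserves lengths and prefixes.

**Definition 3.** Condition **(T)** holds if for all $x,x'\in X$ and $j\ge1$ there are $n\ge1$ and tree codes $\gamma$ on $T_n(x)$ and $\gamma'$ on $T_n(x')$ with the following property. Whenever $|w|=n$ and $\gamma(w)=\gamma'(w')$, the histories $xw$ and $x'w'$ agree in their last $j$ symbols.

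**Theorem 2.** *A one-sided subshift $X$ with $h(X)<\log N$ embeds in the one-sided full $N$-shift if and only if it satisfies (P) and (T).*

Proof in Appendix B.

Two aspects of the criterion deserve comment. First, the tree codes are chosen separately for each pair. They need not be continuous, shift-invariant or consistent with each other. Second, the entropy hypothesis excludes only conjugacies, since a proper subshift of the full shift has smaller entropy.

**Theorem 3.** *Suppose that $h(X)<\log N$ and that $X$ satisfies (P) and (T). Then every embedding of a subshift $X_0\subseteq X$ in the full $N$-shift extends to an embedding of $X$.*

Proof in Appendix C.

The strict inequality is needed here, because the one-sided full 2-shift has only two automorphisms [9]. Theorem 3 shows that this rigidity disappears as soon as a single word, however long, is forbidden in the source.

## 4 Constructing lossless features

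### 4.1 Testing the conditions

**Corollary 1.** *It is decidable whether an MDP has a lossless code with $N$ symbols. In particular, it is decidable whether a one-sided shift of finite type embeds in a given full shift.*

*Proof.* Let $d_a(u)$ be the number of edges from $u$ with action $a$. Codebooks exist when all $d_a(u)\le N$. For $u\ne v$, join an $a$-edge from $u$ to an $a$-edge from $v$ if their ends lie in $\mathcal R_i$. Then $(u,v)\in\mathcal R_{i+1}$ exactly when, for every $a$, this bipartite graph has a matching of size at least $d_a(u)+d_a(v)-N$. The relations stabilise within $|V|^2$ rounds, so (C) can be tested in polynomial time.

Assume (C). Appendix A.6 uses (P) only for a computable finite list of graphs $G_\alpha$. By Lemma 3, a graph in this list that is not slack (Appendix A.2) satisfies (P) exactly when all its out-degrees equal $N$. A slack graph with $\nu$ vertices has at most $\nu N^\nu(N^\nu-1)^{\lfloor j/\nu\rfloor}$ paths of length $j$. At least $N^j-2N^{j/2}$ feature sequences have least period $j$. Hence only a computable finite set of periods needs checking. ∎

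### 4.2 Outline of the code

Suppose that a lossless code is known for the graph without an edge $e$, and that $e$ leaves a vertex with fewer than $N$ outgoing edges. We keep the latest observations in a register and let the register select the codebook. Condition (C) allows this to be done so that the receiver always recovers the state. We also arrange that the register returns to the old code whenever $e$ is absent for long enough.

The register can therefore remember its initial value only along paths that use $e$ often. But each use of $e$ offers a spare feature, which can announce that the register is being reset. Markers in the source schedule these resets. Short periodic orbits have no markers, and they are steered to the images provided by (P).

## 5 Related Work

### 5.1 Embedding theorems

Krieger's theorem has been extended to encodings through a given factor map [12], to certain sofic targets [13] and to higher dimensions [14]. The last of these also treats extension from a subsystem. All concern invertible systems. In the one-sided setting, Williams [18] classified shifts of finite type up to conjugacy, and Boyle, Franks and Kitchens [4] described their automorphisms. Our Lemma 3, the case of equal entropies, is a form of Williams' amalgamation argument. The use of markers and the separate treatment of short periodic orbits are due to Krieger.

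### 5.2 Synchronising automata

Codebooks are road colourings. Trahtman's theorem [17] provides one synchronising word, whereas we need every long word to synchronise, as in the local automata of [2]. Merging states a pair at a time goes back to Černý [5], and adversarial versions appear in [8]. Finite-state encoders with sliding-block decoders are classical in constrained coding [1], where decoding delay is allowed and the encoder need not forget its initial state.

### 5.3 History-based abstraction and zero-delay coding

The recursively updated codebook is taken from [15], which builds on approximate information states [16] and bounds the loss in value caused by an abstraction. Finite-memory zero-delay codes with nearly optimal average distortion are studied in [6, 19]. Our requirement is exact recovery on every path.

## 6 Conclusion and future work

Periodic points and pairs of preimage trees account for all obstructions to embedding a one-sided subshift in a full shift of larger entropy. The same is true for MDPs with observed actions. Two questions remain. Our proof permutes the outgoing edges of the target freely, which is impossible for a general shift of finite type, and that case of the embedding problem remains open. Also, the window grows at every step of our induction, and we do not know how long it has to be.

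# Appendix

## A Proof for Theorem 1

**Necessity.** A lossless code gives (P) by restriction. It also gives a codebook after each history, namely the features of its one-edge continuations. Choose $n$ such that the last $n$ observations determine the last edge. Using these codebooks, induction on $i$ shows that two histories with the same last $n-i$ observations end at a pair in $\mathcal R_i$. The case $i=n$ is (C).

The rest of this appendix proves sufficiency. We identify periodic histories with bi-infinite periodic paths.

### A.1 Markers and merging rounds

We use the following consequence of the Fine–Wilf theorem [7]. If two overlapping words have periods less than $M$ and overlap in at least $2M$ places, then their union has both periods. In particular, two sequences with periods less than $M$ that agree in $2M$ consecutive places are equal.

**Lemma 1.** *For every finite alphabet and every $M\ge2$, there are $W$ and a time-invariant rule that decides from $w_{[t-W+1,t]}$ whether $t$ is a* marker *of the sequence $w$, such that:*

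- *(M1) markers are at least $M$ apart;*
- *(M2) if $t-s\ge2M+W$ and $[s,t]$ has no marker, then $w_{[s,t-W]}$ has a period less than $M$;*
- *(M3) if $w_{[t-W-M+1,t]}$ has a period less than $M$, then $t$ is not a marker.*

*Proof.* Krieger's marker lemma [11, Lemma 10.1.8] gives a clopen subset $U$ of the two-sided full shift with two properties. The sets $\sigma^iU$, $0\le i<M$, are disjoint. If $\sigma^iw\notin U$ for all $|i|<M$, then $w_{[-M,M]}$ has a period less than $M$.

Let $U$ depend on the coordinates in $[-\rho,\rho]$, and put $W=2\rho+1$. Call $t$ a marker if $w$, recentred at $t-\rho$, lies in $U$. Then (M1) is immediate, and (M2) follows by joining overlapping periodic words. In (M3), a marker at $t$ and a period $p<M$ would give a marker at $t-p$. ∎

For a graph satisfying (C), put $\nu=|V|$, fix $n\ge1$ with $\mathcal R_n=V\times V$, and put $b=\nu n$.

**Lemma 2.** *(a) Let $u\ne v$, and let any codebook at $u$ be given. There is a codebook at $v$ such that edges from $u$ and $v$ with the same observation end at a pair of smaller rank.*

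*(b) There is a rule for choosing codebooks during $b$ steps, using only the observations made in those steps, such that these observations determine the final vertex.*

We call an application of (b) a *merging round*.

*Proof.* For (a), take the codebooks from Definition 2. For each action, apply to both the same permutation of $Z$, chosen so that the codebook at $u$ becomes the given one.

For (b), maintain the set $B$ of vertices consistent with the observations, starting from $B=V$. While $|B|\ge2$, apply (a) to a pair of distinct vertices of $B$ of least rank, and use fixed codebooks elsewhere. Each vertex has at most one outgoing edge with a given observation, so $|B|$ never grows. If it stays the same, the least rank decreases. Hence $|B|$ drops at least once in every $n$ steps until it is at most one. ∎

### A.2 Cyclic graphs

Call $G$ *cyclic* if $A=\mathbb Z/c$, every vertex has a phase in $\mathbb Z/c$, and every edge from phase $i$ has action $i$ and ends in phase $i+1$. A graph with one action is cyclic. A vertex of a cyclic graph is *deficient* if its out-degree is less than $N$. The graph is *slack* if every vertex can reach a deficient one.

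**Lemma 3.** *Let $G$ be nonempty and cyclic, and let it satisfy (C). If all out-degrees equal $N$, then $G$ has a lossless code. If $G$ satisfies (P) and is not slack, then all out-degrees equal $N$.*

*Proof.* Suppose that all out-degrees equal $N$. By induction, $\mathcal R_i$ is an equivalence relation on each phase. Indeed, two vertices of the same phase lie in $\mathcal R_{i+1}$ exactly when they have equally many edges into each $\mathcal R_i$-class.

These partitions are nested, so each phase can be ordered to make all classes intervals. At each vertex, assign the features $1,\dots,N$ in the order of the ends of the edges. Equal features then take $\mathcal R_{i+1}$ into $\mathcal R_i$ within each phase. Hence any $n$ observations determine the vertex, and the code is lossless. Every feature is available at every vertex, so the code is a bijection onto the observation sequences with cyclic actions.

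Now suppose that $G$ is not slack. Trim the subgraph on the vertices that cannot reach a deficient vertex. The result $G_0$ is nonempty, is closed under successors, satisfies (C), and has all out-degrees $N$. By the first part, its periodic paths exhaust the counts in (P). So every cycle of $G$ lies in $G_0$. Every vertex is reachable from a cycle, and hence $G=G_0$. ∎

Call an edge *removable* if it starts at a deficient vertex or ends at a vertex with no outgoing edges. Let $G-e$ be obtained by deleting $e$ and trimming. Its histories are the histories of $G$ that avoid $e$.

**Proposition 1.** *Let $G$ be a slack cyclic graph satisfying (P) and (C), and let $e$ be removable. Every lossless code $\psi'$ for $G'=G-e$ extends to a lossless code for $G$.*

Slackness, (P) and (C) all pass to $G-e$, and a nonempty slack graph has a removable edge. So Proposition 1, Lemma 3 and induction from the empty graph prove Theorem 1 for cyclic graphs.

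If $e$ ends at a vertex with no outgoing edges, it can only be the last edge of a history. Give it the least feature that $\psi'$ does not use for the other continuations. Then the earlier observations determine $\sigma x$, and the last one determines $x_0$. In A.3–A.5 we may therefore assume that $e$ starts at a deficient vertex.

### A.3 A codebook selected by past observations

Let $\psi'$ depend on the last $r+1$ edges, where $r\ge1$. A *state* is a path of length $r$ in $G'$. It defines a codebook at its final vertex, which we extend to $e$ where necessary. Following an edge of $G'$ emits an observation and updates the state. A word is *legal* if it can be emitted in this way from some state.

Since $\psi'$ is lossless, there is $k\ge r$ such that the last $k$ letters of a legal word determine its final state. It follows that a word of length greater than $k$ is legal if all its subwords of length $k+1$ are legal. If $G'$ is empty, no word is legal and we take $k=r=1$.

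Let $Y=A\times Z$. A *feedback code* $F$ assigns codebooks $F(w,\cdot)$ at all vertices to each *register* value $w\in Y^m$. A *run* consists of an arbitrary initial register $y_{[1-m,0]}$, a path $x_1x_2\cdots$, and the observations
$$y_t=\big(a(x_t),\,F(y_{[t-m,t-1]},x_t)\big).$$

**Lemma 4.** *There is a feedback code such that, for all sufficiently large $L$, runs of length $L$ have these properties.*

- *(F1) The word $y_{[1-m,L]}$ determines the final vertex.*
- *(F2) If the path avoids $e$, the final register does not depend on the initial one. If the path is the end of a history of $G'$, the final register consists of the last $m$ observations of $\psi'$ on that history.*

*Proof.* Put $\ell=k+\nu$, $D=\ell+n$ and $M=b+\ell+D$. Apply Lemma 1 to the observation sequence. Call $t$ a *fault* if $y_{[t-k,t]}$ is illegal. For each marker $\mu$, the first fault in $[\mu,\mu+D)$, if there is one, is a *trigger*. The $b+\ell$ times after a trigger form an *episode*. Triggers are more than $M-D=b+\ell$ apart, so no episode contains a trigger.

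The codebooks at time $t$ are given by the first rule that applies.

1. *If $t$ lies in an episode.* The first $b$ steps are a merging round. If the round identifies a vertex of $G'$, take a fixed state ending there. For the remaining $\ell$ steps, use the codebook of this state at its vertex, and update the state along the edge of $G'$ indicated by the observation. Use fixed codebooks at the other vertices, and at all vertices once no such state or edge exists.

2. *If $y_{[t-\ell,t-1]}$ is legal.* Let its final state end at $u$. Use the codebook of that state at $u$. At every $v\ne u$, use the codebook that Lemma 2(a) provides against it.

3. *Otherwise.* Let $p'$ be the least period of $y_{[t-2M,t-1]}$, and put $\hat z=z_{t-p'}$. At deficient vertices, leave $\hat z$ unused. At any other vertex, give $\hat z$ to the first edge of a shortest path to a deficient vertex.

These rules depend on a bounded number $m$ of past observations, so they define a feedback code. Call $D$ consecutive times *quiet* if none is a fault or lies in an episode.

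*Claim. Every sufficiently long interval of a run contains a complete episode or a quiet interval.*

Suppose not, and discard $b+\ell$ times at both ends. What remains meets no episode and contains no trigger, and it has a fault among any $D$ consecutive times. It therefore has no marker outside its last $D$ times. By (M2), $y$ has a period $p<M$ on a long subinterval.

Choose a fault $\tau$ with $[\tau-2M,\tau+\nu]$ inside this subinterval. For $\tau<t\le\tau+\nu$, the word $y_{[t-\ell,t-1]}$ contains $y_{[\tau-k,\tau]}$, so rule 3 applies. Moreover $p'\le p$, and
$$y_t=y_{t-p}=y_{t-p-p'}=y_{t-p'}.$$
Thus $z_t=\hat z$ at $\nu$ consecutive times. But the path then reaches a deficient vertex within $\nu-1$ steps, and $\hat z$ is unused there. This proves the claim.

*Proof of (F1).* Episodes and quiet intervals can be located from $y$. In an episode, the merging round determines the vertex. In a quiet interval, rule 2 applies at each of the last $n$ times. Consider the pair formed by the true vertex and the vertex $u$ of rule 2. Its rank decreases at each of these steps until it is zero, and then stays zero. So in both cases $y$ determines the vertex at some time. It then determines all later vertices, because codebooks are injective.

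*Proof of (F2).* After $\nu$ steps, a path that avoids $e$ stays in $G'$. Call $t$ *aligned* if $y_{[t-\ell+1,t]}$ is legal, its final state ends at the true vertex, and $t+1$ is in no episode. Apply the claim after time $\nu$. The last time of an episode is aligned by rule 1, and the last time of a quiet interval is aligned by the preceding paragraph.

If $t$ is aligned, rule 2 emits the observation that the state assigns to $x_{t+1}$. Then $t+1$ is not a fault, hence not a trigger, and it is aligned too. After $r$ further steps the state consists of the last $r$ true edges. From then on the observations are those of $\psi'$, and $m$ more steps fill the register. ∎

### A.4 Making the encoder forget

Fix $F$ and $L$ as in Lemma 4, and put $\Lambda=m+L$. Increase $L$ so that $c$ divides $\Lambda+1$. From here on, $M$ and $W$ have new values. Put $M=10\Lambda$, and apply Lemma 1 to the *edge* sequence to obtain $W$. Put
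$$K=W+2M,\qquad H=4(\Lambda+1)\le6\Lambda .$$

For each register value, the *spare feature* is the least feature unused by $F$ at the initial vertex of $e$. Call $t$ an *alarm* if $y_{[t-\Lambda,t]}$ is not the word $y_{[1-m,L+1]}$ of any run.

Take the observations of a run of length $\Lambda$ ending at the initial vertex of $e$, and append the action of $e$ with the spare feature. Call this word $\omega$. By (F1), every occurrence of $\omega$ ends in an alarm. Since $c$ divides $|\omega|$, the actions in $\omega^4$ are those of any path of length $H$ that follows $e$.

Let $\mathcal P$ be the finite set of periodic paths that contain $e$ and have least period less than $M$. By the counting form of (P), there is an action-preserving, shift-commuting injection $\theta$ from $\mathcal P$ to the periodic observation sequences, whose image avoids the images under $\psi'$ of the periodic paths of $G'$.

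We classify the times of a path $x$.

- For each marker $\mu$, the first occurrence of $e$ in $(\mu,\mu+L]$, if there is one, is a **reset**.
- A *stretch* is an interval $[s,s']$ of length at least $3K$ which, for some $\pi\in\mathcal P$, is a maximal interval on which $x$ agrees with $\pi$. Its **entry** is the first time $\tau\in[s+3K,s']$ with $x_\tau=e$, if there is one. The times in $(\tau,s'+1]$ are then **steered**. If $s=-\infty$, there is no entry and all times up to $s'+1$ are steered.
- All other times are **plain**.

Resets are more than $M-L\ge9\Lambda$ apart. By (M3), $t$ is not a reset if $x_{[t-K,t-1]}$ has a period less than $M$. Distinct stretches overlap in fewer than $2M$ times. Hence the classes are disjoint, each steered time belongs to a single stretch, and we have the following.

**(S1)** The $2K$ times before an entry are plain. A time $t$ that is a reset or an entry is an entry exactly when $x_{[t-K,t-1]}$ agrees with a member of $\mathcal P$.

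The encoder keeps a register $w\in Y^m$. Fix a value $w_0$.

- At a plain time, emit $F(w,x_t)$ and shift the observation into $w$.
- At a reset or an entry, emit the spare feature for $w$, and set $w=w_0$.
- At a steered time, use a fixed codebook that gives the expected edge $\pi_t$ a target feature, and set $w=w_0$. The first $H$ targets after an entry are the features of $\omega^4$, which we call the *header*. All other targets are the features of $\theta(\pi)$ at the corresponding times.

Whether $t$ is steered depends only on earlier edges. So distinct continuations of a history always receive distinct features.

*This defines a code.* An entry occurs within $3K+M$ steps of the start of its stretch. Hence the class of a time and its target feature depend on boundedly many edges. It remains to show the same for the register.

Every sufficiently long interval contains a time that is not plain, or $L$ consecutive plain times without $e$. Otherwise $e$ occurs among any $L$ consecutive times and there is no reset, so there is no marker outside the last $L$ times. By (M2), the path then follows a member of $\mathcal P$ for long enough to be steered, a contradiction. In the first case the register is set to $w_0$. In the second it forgets its earlier value by (F2). So the register is a function of boundedly many edges, and we obtain a code $\psi$.

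On histories that avoid $e$, all times are plain. Thus $\psi$ extends $\psi'$ by (F2).

### A.5 The code is lossless

Any $m$ consecutive plain times fill the register with true observations. Together with (F1), this gives two facts.

**(S2)** If all times in $[t-\Lambda,t]$ are plain, then $t$ is not an alarm.

**(S3)** After $\Lambda$ consecutive plain times, their observations determine the vertex and the register. If the next time is a reset or an entry, it is an alarm.

It suffices to prove injectivity on periodic paths. To see this, let $\psi$ depend on the last $j+1$ edges, where $j\ge1$, and let two distinct histories have the same observations. If their last $j$ edges agree at some time, they agree from then on. So these $j$-blocks differ at all sufficiently early times. Some pair of blocks occurs at two such times. Repeating the segments in between gives distinct periodic paths with the same observations.

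First let $x,x'\notin\mathcal P$ be periodic paths with the same observations $y$. All their stretches are finite. We show that $x=x'$.

*It is enough to find $K+\Lambda$ consecutive times that are plain for both.* By (S3), the paths then have the same register and the same last $K$ edges. This agreement persists. At an unsteered time, the observation determines the edge and shows whether the spare feature was used. If it was, (S1) distinguishes a reset from an entry in the same way for both paths. After an entry they have the same $\pi$ and the same targets, so they take the same edges and leave the stretch together. Thus they agree on a half-line, and are equal by periodicity.

**Case 1: neither path has an entry.** Then no time is steered. By (S2), (S3) and the spacing of resets, the resets are exactly the alarms with no alarm among the preceding $\Lambda$ times. So the paths have the same resets. After $\Lambda$ common plain times they have the same vertex and register, and they agree from then on.

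In the remaining cases, one path, say $x$, has an entry $\tau$. By (S1)–(S3), every entry is an alarm and is preceded by $2K-\Lambda$ times without alarms. For $\tau$, denote this interval by $J=[\tau-2K+\Lambda,\tau-1]$. The path $x'$ has no entry in $J$.

**Case 2: a stretch of one of the paths contains the $H$ times after its entry.** Choose $x$ and $\tau$ accordingly. The header is emitted in full, so $\tau+i(\Lambda+1)$ is an alarm for $0\le i\le4$. Every time in $(\tau,\tau+H]$ has an alarm among the preceding $\Lambda+1$ times, and so it is not an entry of $x'$.

Suppose that $\tau$ is not an entry of $x'$ either. If $\tau+1$ were steered for $x'$, the corresponding entry would precede $J$. Then $y$ would agree with some $\theta(\pi')$, of period $p<M$, on $[\tau-2K+\Lambda+H,\tau]$. Since $2K\ge M+2\Lambda+H$, the alarm at $\tau$ would force an alarm at $\tau-p\in J$, which is impossible.

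Therefore every time in $(\tau,\tau+H]$ is plain for $x'$, except for at most one reset. This leaves $2\Lambda+1$ consecutive plain times. By (S2), the last $\Lambda+1$ of them contain no alarm, contrary to the pattern of alarms above. So $\tau$ is an entry of both paths, and (S1) supplies the common plain times.

**Case 3: no stretch of either path contains the $H$ times after its entry.** Then every steered time is within $H$ steps of an entry. So $x'$ is not steered in $J$ after the first $H$ times. By (S3), a reset of $x'$ in $J$ after the first $H+\Lambda$ times would be an alarm. Hence the last $2K-2\Lambda-H\ge K+\Lambda$ times of $J$ are plain for both paths.

This proves injectivity on the periodic paths outside $\mathcal P$. A path $\pi\in\mathcal P$ has observations $\theta(\pi)$, so the code is also injective on $\mathcal P$.

Finally, suppose that a periodic path $x'\notin\mathcal P$ has observations $\theta(\pi)$, of period $p<M$. Then $x'$ and $\sigma^px'$ lie outside $\mathcal P$ and have the same observations, so they are equal. Since $x'\notin\mathcal P$, it must avoid $e$. Thus $\theta(\pi)$ is the image under $\psi'$ of a periodic path of $G'$, contrary to the choice of $\theta$. This proves Proposition 1. ∎

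### A.6 General MDPs

Let $G$ satisfy (P) and (C), and apply Lemma 1 to the *action* sequence with $M=b+1$. Choose a representative $\alpha$ of each periodic orbit of actions with least period $c<M$. Form the graph on $V\times\mathbb Z/c$ with an edge from $(u,i)$ to $(v,i+1)$, labelled $i$, for each edge from $u$ to $v$ with action $\alpha_i$. Trim it to obtain a cyclic graph $G_\alpha$.

This graph inherits (C). It also inherits (P), because its periodic paths correspond to the periodic paths of $G$ whose action sequence is a shift of $\alpha$. It therefore has a lossless code, described by states as in A.3. Choose one value of $k$ that serves for all these codes.

The encoder for $G$ has a memory that is either empty or holds such a state. It applies the first of these rules that fits.

1. In the $b$ steps after a marker, perform a merging round and empty the memory.
2. If the last $2M+1$ actions, including the current one, have a period less than $M$, they determine $\alpha$ and a phase. If the memory is empty and the current vertex with this phase lies in $G_\alpha$, load a fixed state ending there. If the memory now holds a state, use its codebook and update it. Otherwise use a fixed codebook.
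3. Use a fixed codebook and empty the memory.

The actions alone determine which rule applies. Consecutive uses of rule 2 involve the same $\alpha$ and consecutive phases, by the Fine–Wilf theorem.

By (M2), every sufficiently long interval contains a complete merging round or $\nu M+k$ consecutive uses of rule 2. After a round, the memory is empty and the observations determine the vertex. In the other case, a state is loaded within $\nu M$ steps. After $k$ more steps it is determined by the recent edges, and also by the recent observations.

Hence the memory is a function of boundedly many edges, and the encoder is a code. Two histories with the same observations have the same vertex and memory at arbitrarily early times, and they agree after each such time. They are therefore equal. This proves Theorem 1. ∎

## B Proof for Theorem 2

**Necessity.** An embedding gives (P) by restriction. For (T), choose $n$ such that the last $n$ features determine the last $j$ symbols. Let $\gamma(w)$ be the last $|w|$ features of $xw$, and define $\gamma'$ in the same way.

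**Sufficiency.** Let $G_k$ be the single-action graph whose vertices and edges are the words of $X$ of lengths $k$ and $k+1$. Its histories form the Markov approximation $X^{(k)}$. These approximations decrease to $X$, and their entropies decrease to $h(X)$. By Theorem 1, it suffices to verify (P) and (C) for $G_k$ with $k$ large.

Some $X^{(k_0)}$ has entropy less than $\log N$. So the inequalities in (P) hold for all periods beyond some bound, uniformly in $k\ge k_0$. Only finitely many sequences have smaller periods. For large $k$, those that lie in $X^{(k)}$ lie in $X$. This gives (P).

For (C), we use the following consequence of the closedness of $X$.

$(*)$ For each $x\in X$ and each $n$, every sufficiently long suffix $u$ of $x$ has this property: if $|w|\le n$ and $uw$ is a word of $X$, then $w\in T_n(x)$.

By (T), each history has at most $N$ one-symbol continuations. By $(*)$ and compactness, there is $j\ge1$ such that every word of length $j$ has at most $N$ one-symbol continuations. Fix an injective assignment of features to the continuations of each such word. This gives codebooks at all vertices of $G_k$ for $k\ge j$. If two vertices share their last $j$ symbols, equal features append equal symbols. Such a pair therefore lies in $\mathcal R_{k-j}$.

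For each pair $(x,x')$, take $n,\gamma,\gamma'$ from (T) for this $j$. Take suffixes of $x$ and $x'$ of a common length $r\ge j$ that satisfy $(*)$. Finitely many of the resulting product cylinders cover $X\times X$. Let $k\ge r+n$ for all of them.

Any two vertices $u,v$ of $G_k$ are suffixes of histories in one of these cylinders, with centre $(x,x')$ say. By $(*)$, the paths of length at most $n$ from $u$ and $v$ spell words of $T_n(x)$ and $T_n(x')$. The tree codes thus supply codebooks at the ends of all such paths of length less than $n$.

Two paths of length $n$ with the same code end at vertices that share their last $j$ symbols, and hence at a pair in $\mathcal R_{k-j}$. By backward induction, two paths of length $i$ with the same code end at a pair in $\mathcal R_{k-j+n-i}$. The case $i=0$ gives (C). ∎

## C Proof for Theorem 3

An embedding of $X_0$ is given by a code, together with a rule that recovers the last symbol from finitely many features. The correctness of this rule depends only on words of bounded length. So the embedding extends to every sufficiently high Markov approximation of $X_0$.

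By Appendix B, we may therefore assume that $X$ is the set of histories of a single-action graph $G$ with a lossless code and with entropy less than $\log N$. We may also assume that $X_0$ is obtained from $X$ by forbidding certain paths of some length $l$. Let $\nu$ be the number of vertices of $G$. The entropy bound makes $G$ slack, so fewer than $N^\nu$ paths of length $\nu$ start at any vertex.

Pass to the graph whose vertices and edges are the paths of $G$ of lengths $l+\nu$ and $l+\nu+1$. It presents the same subshift, so it satisfies (P) and (C) by Theorem 1. It is also slack and obeys the same bound on paths of length $\nu$. Call one of its edges *bad* if it contains a forbidden path. Delete removable bad edges one at a time, trimming after each deletion, until none is left. Call the result $G^*$. It retains every history of $X_0$.

Suppose that $G^*$ has any other history. Then it has an edge $f$ that ends with a forbidden path. On any path of $G^*$ that starts with $f$, the edge $f$ and the next $\nu$ edges are bad, and hence are not removable. So the end of $f$ has an outgoing edge, and therefore has $N$ of them. Repeating this argument gives $N^\nu$ paths of length $\nu$ from the end of $f$, a contradiction.

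Thus the histories of $G^*$ are exactly those of $X_0$. Restore the deleted edges in reverse order, applying Proposition 1 each time. The resulting lossless code extends the given embedding. ∎
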